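# The score calibrates nonconvex lasso-type $M$-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex empirical risk lies above its tangent at the true parameter, so an $\ell_1$ penalty only has to dominate the score. We show that this tangent inequality remains true for expected suprema, globally and with constant one, for two classes of nonconvex regression losses. The first is the negative log-likelihood of any error density with integrable derivative. The second consists of the even Lipschitz losses that are nondecreasing on $\mathbb R_+$, such as Tukey's, under symmetric unimodal errors. We deduce the exact first-order error of the global $\ell_1$-penalized minimizer over $\mathbb R^d$ for penalties above the score level. In nonlinear least squares, by contrast, no universal multiple of the score is enough.

**MSC 2020 subject classifications:** Primary 62J07; 62F35; 60E15.

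**Key Words:** Lasso; Nonconvexity; Contraction principle; Fisher information; Unconstrained estimation.

## 1 Introduction

Consider $n$ independent copies $(X_i,Y_i)$ of a pair satisfying $Y=X^\top\theta_0+\epsilon$. The vector $\theta_0\in\mathbb R^d$ has at most $s$ nonzero coordinates, and the error $\epsilon$ has density $f$ and is independent of $X$. Given a loss $\rho$ with derivative $\psi$, the lasso-type $M$-estimator is
$$\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\mathbb R^d}\{\widehat R(\theta)+\lambda_n|\theta|_1\},\qquad \widehat R(\theta)=\frac1n\sum_{i=1}^n\rho(Y_i-X_i^\top\theta).\tag{1}$$
Let $W=n^{-1}\sum_i\psi(\epsilon_i)X_i=-\nabla\widehat R(\theta_0)$ be the *score*. If $\rho$ is convex, then
$$\widehat R(\theta_0)-\widehat R(\theta)\le W^\top(\theta-\theta_0)\quad\text{for all }\theta.\tag{2}$$
This is why the convex theory chooses $\lambda_n$ from the size of $W$ alone (Bickel et al., 2009; Negahban et al., 2012). That theory now includes first-order expansions (Bellec and Kuchibhotla, 2019) and, for Gaussian errors, exact minimax constants (Su and Candès, 2016; Guo et al., 2024). However, convex losses are inefficient whenever $f$ is not log-concave, even in fixed dimension (Feng et al., 2024).

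For nonconvex losses (2) is false. The usual remedy is to restrict the parameter space (Städler et al., 2010; Loh, 2017; Mei et al., 2018). In particular, Loh (2017) tunes by a multiple of the score, but only for stationary points that lie near $\theta_0$ and inside a prescribed $\ell_1$-ball. Precise results on nonconvex risks, such as those of Montanari and Saeed (2026), concern the different regime where $d$ is proportional to $n$.

Beyhum and Portier (2022) remove the restriction on the domain. They observe that the penalty itself confines $\widehat\theta$ to an $\ell_1$-ball $B$ of radius of order $\lambda_n^{-1}+|\theta_0|_1$. They then choose $\lambda_n$ to dominate the increments of the empirical process over all of $B$. In robust regression, with $|\rho|\vee|\psi|\le M_\rho$ and $|X|_\infty\le M_X$, this gives $\lambda_n=32M_\rho M_X\sqrt{\log(4nd)/n}$, a level that ignores the law of the score.

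This raises a question. *On the unrestricted domain, must the penalty pay for the whole ball $B$, or is it still enough to dominate the score at the single point $\theta_0$?* A local expansion cannot answer it. When $d$ is much larger than $n$, a ball of this size contains parameters that move every residual by an amount of order one, in a direction chosen after seeing the errors. Our contributions are the following.

(i) (*comparison*) Suppose that $\rho=-\log f$, or that $\rho$ is even and nondecreasing on $\mathbb R_+$ and $f$ is symmetric and unimodal. Under the mild regularity conditions of Propositions 3(i) and 4(i), for every $n$, every fixed design, every set $\Theta\subset\mathbb R^d$ and every function $\mathrm{pen}:\Theta\to\mathbb R$,
$$E\sup_{\theta\in\Theta}\{\widehat R(\theta_0)-\widehat R(\theta)-\mathrm{pen}(\theta)\}\le E\sup_{\theta\in\Theta}\{W^\top(\theta-\theta_0)-\mathrm{pen}(\theta)\}.\tag{3}$$
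In the likelihood case, $f$ may be asymmetric, heavy tailed or multimodal.

(ii) (*exact error*) Put $v^2=E\psi(\epsilon)^2$ and
$$\lambda_*=v\sqrt{2\log(d/s)/n}.$$
A version of (3) with curvature shows that $\lambda_n=c\lambda_*$ gives the rate $s\sqrt{\log(d/s)/n}$ in $\ell_1$-norm for every $c>1$. For isotropic designs we identify $\widehat\theta$ to first order. The penalized maximum likelihood estimator approaches the minimax constant as $c\downarrow1$.

(iii) (*limits*) Unimodality cannot be dropped from the second case of (i). In the nonlinear least squares model of Beyhum and Portier, a penalty larger than any prescribed multiple of the score can leave $\widehat\theta$ at $\ell_1$-distance of order $\lambda_n^{-1}$ from $\theta_0$. The radius of their ball is then attained up to a constant.

To our knowledge, (3) is new. It has two classical relatives.

The first is the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). From its proofs we borrow the device of replacing one coordinate at a time (see also Meir and Zhang, 2003; Maurer, 2016). Contraction uses a pathwise Lipschitz constant, whereas we use only the laws of the derivatives. Khribch and Chérief-Abdellatif (2026) use the convex order to compare the coefficients of processes that are already linear.

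The second is McMullen's (1991) bound on the Wills functional (see Vitale, 1996; Mourtada, 2023), which Alonso-Gutiérrez et al. (2021) extend by means of log-concavity. Inequality (7) below extends it to product densities without log-concavity.

**Outline.** Section 2 gives the high-level results and Section 3 gives two sufficient conditions for the comparison. Section 4 treats robust regression, maximum likelihood and nonlinear least squares. Section 5 concludes. All proofs are in the Appendix.

**Notations.** We write $|\cdot|_p$ for the $\ell_p$-norm and $x_+=x\vee0$. The set $J$ has $s\ge1$ elements and contains the support of $\theta_0$. The vector $\Delta_J$ agrees with $\Delta$ on $J$ and vanishes elsewhere. For a random variable $V$, put $\mathcal E_\alpha[V]=\alpha^{-1}\log Ee^{\alpha V}$ if $\alpha>0$, and $\mathcal E_0[V]=EV$. By Jensen's inequality, $EV\le\mathcal E_\alpha[V]$.

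## 2 High-level results

### 2.1 Comparison with a linear process

By a random function we mean a process $\xi:\mathbb R\to[-\infty,\infty)$ with continuous paths and $\xi(0)=0$. When $\alpha=0$, each $\xi(u)$ is assumed to be integrable.

**Definition.** The random function $\xi$ is *$\alpha$-dominated* by an integrable random variable $Z$ if, for every finite nonempty set $\mathcal T\subset\mathbb R^2$,
$$\mathcal E_\alpha\Big[\max_{(u,h)\in\mathcal T}\{h+\xi(u)\}\Big]\le E\max_{(u,h)\in\mathcal T}\{h+Zu\}.$$

This one-dimensional property passes to sums without loss.

**Theorem 1.** *Let $\xi_1,\dots,\xi_n$ be independent, let $Z_1,\dots,Z_n$ be independent, and let each $\xi_i$ be $\alpha$-dominated by $Z_i$. For every nonempty $\mathcal T\subset\mathbb R^n\times\mathbb R$,*
$$\mathcal E_\alpha\Big[\sup_{(u,h)\in\mathcal T}\Big\{h+\sum_{i=1}^n\xi_i(u_i)\Big\}\Big]\le E\sup_{(u,h)\in\mathcal T}\Big\{h+\sum_{i=1}^nZ_iu_i\Big\}.$$

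### 2.2 A global lower bound on the empirical risk

We return to (1). The loss $\rho:\mathbb R\to[0,\infty]$ is continuous, and it is almost surely finite and differentiable at $\epsilon$. Neither $\rho$ nor $f$ depends on $n$. Minimizers in (1) exist, and our statements apply to any of them. Write
$$\xi(u)=\rho(\epsilon)-\rho(\epsilon-u),\qquad S=\psi(\epsilon).$$

**Assumption 1.** We have $s/d\to0$ and $s\log(d/s)/n\to0$. The coordinates of $X$ are centered and have variance at most one. There are constants $M,c_X>0$ such that, for all $n$ and all $a\in\mathbb R^d$,
$$Ee^{X^\top a}\le e^{M^2|a|_2^2/2},\qquad E(X^\top a)^2\ge c_X|a|_2^2.$$

The coordinates need not be bounded or independent. The next condition asks that domination persist after adding a truncated quadratic.

**Assumption 2.** We have $ES=0$ and $v^2=ES^2\in(0,\infty)$. There is $\beta>0$ with the following property. For every $\eta\in(0,1)$ there are $\alpha,\tau>0$ such that $\xi+D$ is $\alpha$-dominated by $(1+\eta)S$, where
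$$D(u)=(1-\eta)\frac\beta2\,(u^2\wedge\tau^2).$$

Given $\eta$ and the associated $D$, put $Q(\Delta)=n^{-1}\sum_iD(X_i^\top\Delta)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and fix $\eta\in(0,1)$. With probability tending to one, simultaneously for all $\Delta\in\mathbb R^d$,*
$$\widehat R(\theta_0+\Delta)-\widehat R(\theta_0)\ge Q(\Delta)-(1+\eta)\lambda_*|\Delta_{J^c}|_1-\eta\lambda_*\big(|\Delta|_1+s\lambda_*\big).$$

This bound replaces uniform convergence on $B$. In the 2022 version of their paper, Beyhum and Portier verify that convergence through the condition $\log(d)\sup_{\theta\in B}|\theta|_1^2/n\to0$. At their penalty level, this condition requires $\log d=o(\log n)$. Theorem 2 has no such restriction.

### 2.3 Rate of convergence and exact error

The exact error needs an upper bound on the true risk as well.

**Assumption 3.** The function $K(u)=-E\xi(u)$ satisfies $\sup_{u\neq0}K(u)/u^2<\infty$ and $\limsup_{u\to0}K(u)/u^2\le\beta/2$.

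Let $\theta^*$ be the soft-thresholded vector with coordinates $\theta^*_j=\operatorname{sign}(\theta_{0j})(|\theta_{0j}|-\lambda_n/\beta)_+$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that $\lambda_n\ge c\lambda_*$ for a fixed $c>1$, that $s\lambda_n^2\to0$ and that $\lambda_n|\theta_0|_1\to0$. Then*
$$|\widehat\theta-\theta_0|_2=O_P(\sqrt s\,\lambda_n),\qquad|\widehat\theta-\theta_0|_1=O_P(s\lambda_n).$$
*If moreover $E[XX^\top]$ is the identity and Assumption 3 holds, then $|\widehat\theta-\theta^*|_2=o_P(\sqrt s\,\lambda_n)$. In particular,*
$$|\widehat\theta-\theta_0|_2^2=\sum_{j\in J}\Big(\theta_{0j}^2\wedge\frac{\lambda_n^2}{\beta^2}\Big)+o_P(s\lambda_n^2).\tag{4}$$

The condition $\lambda_n|\theta_0|_1\to0$ is the one used by Beyhum and Portier. A bounded loss needs some condition of this kind, because comparison with $\theta=0$ gives $\lambda_n|\widehat\theta|_1\le\sup\rho$.

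## 3 Sufficient conditions

We give two criteria for domination. They concern general random functions and are not tied to the linear model.

### 3.1 Conditions on the derivative of the loss

If $\xi$ is concave, then $\xi'(u)\le\xi'(0)$ for $u>0$, and the reverse holds for $u<0$. It is enough to have these inequalities in the increasing convex order.

**Proposition 1.** *Let $\xi$ have locally absolutely continuous paths and let $Z$ be integrable. Suppose that, for almost every $u$ and all $t\in\mathbb R$,*
$$E(\operatorname{sign}(u)\xi'(u)-t)_+\le E(\operatorname{sign}(u)Z-t)_+.\tag{5}$$
*Then $\xi$ is $0$-dominated by $Z$.*

For example, let $Z$ be a Rademacher variable and $\xi(u)=Z\varphi(u)$, with $\varphi(0)=0$ and $|\varphi'|\le1$. Theorem 1 then gives the one-sided contraction principle.

### 3.2 Conditions on a likelihood

Let $(p_u)_{u\in\mathbb R}$ be probability densities with respect to a $\sigma$-finite measure, with $u\mapsto p_u(y)$ locally absolutely continuous for every $y$. Put $S_u=\partial_up_u/p_u$, and let $E_u$ be the expectation under $p_u$.

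**Proposition 2.** *Let $Z$ be centered. Suppose that, for almost every $u$, all $t\ge0$ and both signs,*
$$E_u(\pm S_u-t)_+\le E(\pm Z-t)_+.\tag{6}$$
*If $Y$ has density $p_0$, then $u\mapsto\log\{p_u(Y)/p_0(Y)\}$ is $1$-dominated by $Z$.*

The data come from $p_0$, but (6) involves the law of $S_u$ under $p_u$. In a location family this law does not depend on $u$, so (6) holds with equality whatever the shape of the density.

## 4 Applications

### 4.1 Robust regression

**Proposition 3.** *Let $\rho$ be even, Lipschitz and nondecreasing on $\mathbb R_+$, and let $f$ be even.*

*(i) If $f$ is nonincreasing on $(0,\infty)$, then $\xi$ is $0$-dominated by $S$, and (3) holds.*

*(ii) Suppose in addition that $f>0$, that $\rho$ is bounded and continuously differentiable, and that $g(u)=E\psi(\epsilon+u)$ satisfies $g'(0)>0$. Then Assumptions 2 and 3 hold with $\beta=g'(0)$.*

*(iii) If $f$ is continuous and is not nonincreasing on $(0,\infty)$, then (3) fails for some smooth bounded loss of the above form, already when $n=d=1$.*

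Part (ii) covers the main robust example of Beyhum and Portier, namely Tukey's loss with a positive symmetric unimodal density. Take an isotropic design and $\lambda_n=c\lambda_*$, and suppose that $\theta_0$ has $s$ coordinates of modulus at least $\lambda_n/\beta$. Then (4) reads
$$|\widehat\theta-\theta_0|_2^2=(c^2+o_P(1))\,\frac{E\psi(\epsilon)^2}{g'(0)^2}\,\frac{2s\log(d/s)}n.$$
The loss enters only through the classical asymptotic variance of an $M$-estimator of location.

### 4.2 Maximum likelihood

Let $f$ be absolutely continuous with $\int|f'|<\infty$. Then $f$ is bounded and vanishes at infinity. Take $\rho=\log(\sup f/f)$, so that $\psi=-f'/f$. Let $I=ES^2$ be the Fisher information.

**Proposition 4.**

*(i) The function $\xi$ is $1$-dominated by $S$, and (3) holds.*

*(ii) If $I<\infty$, then Assumption 2 holds with $\beta=v^2=I$.*

*(iii) If moreover $f>0$ and $\psi$ is bounded or Lipschitz, then Assumption 3 holds.*

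When $f>0$, part (i) and Theorem 1 give, for every nonempty $U\subset\mathbb R^n$,
$$\log\int_{\mathbb R^n}\sup_{u\in U}\prod_{i=1}^nf(y_i-u_i)\,dy\le E\sup_{u\in U}\sum_{i=1}^n\psi(\epsilon_i)u_i.\tag{7}$$
The left side is the minimax regret of the model under logarithmic loss (see Mourtada, 2023). For Gaussian $f$ and convex $U$, (7) is McMullen's inequality.

By part (ii), finite Fisher information is the only condition on the errors needed for the rates in Theorem 3. Part (iii) covers all Student densities and all finite Gaussian location mixtures. For such densities, an isotropic design and $\lambda_n=c\lambda_*$, formula (4) gives
$$|\widehat\theta-\theta_0|_2^2\le(c^2+o_P(1))\frac{2s\log(d/s)}{nI}.\tag{8}$$

To assess (8) we record a lower bound. It follows from the usual block-prior argument (as in Su and Candès, 2016), and we claim no novelty for it.

**Proposition 5.** *Let $I<\infty$, let Assumptions 1 and 3 hold with $\beta=I$, and let $E[XX^\top]$ be the identity. For all $\gamma\in(0,1)$ and all estimators $\widetilde\theta$,*
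$$\sup_{\theta_0}P\Big(|\widetilde\theta-\theta_0|_2^2\ge\gamma\,\frac{2s\log(d/s)}{nI}\Big)\to1,$$
*where the supremum is over $s$-sparse vectors with $|\theta_0|_\infty\le\lambda_*/I$.*

These vectors satisfy $\lambda_*|\theta_0|_1\to0$. Hence (8) approaches the optimal constant as $c\downarrow1$, and (4) cannot be extended to any $c<1$.

### 4.3 Nonlinear least squares

Now let $Y=m(X^\top\theta_0)+\epsilon$ with standard Gaussian errors, and let $\widehat R(\theta)=n^{-1}\sum_i(Y_i-m(X_i^\top\theta))^2$. Proposition 2 applies with $Z=\epsilon\sup|m'|$. It therefore involves the largest slope of the link, whereas the score only involves the slopes at the points $X_i^\top\theta_0$. The next result shows that this difference matters.

**Proposition 6.** *Let $d=n^2$, let $X$ be uniform on $\{-1,1\}^d$ and let $\theta_0=(1,0,\dots,0)^\top$. There are constants $c_0,c_2>0$ with the following property. For every $A>0$ there is a smooth bounded link $m$, with bounded positive derivative, such that for $\lambda_n=c_0\sqrt{\log(d)/n}$, with probability tending to one,*
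$$\lambda_n\ge A|\nabla\widehat R(\theta_0)|_\infty\qquad\text{and}\qquad|\widehat\theta-\theta_0|_1\ge c_2/\lambda_n.$$

This model satisfies Assumptions 6 and 9 of Beyhum and Portier. Their condition on increments therefore cannot be replaced by a condition on the score in general.

## 5 Conclusion

For location likelihoods, and for robust losses under symmetric unimodal errors, neither nonconvexity nor the unrestricted domain raises the penalty above the score level. Several questions remain. Our results concern the global minimizer and do not say how to compute it. The likelihood estimator uses the true density, and it would be useful to allow an estimated one. Finally, the proof of domination relies on the order of the real line, so losses depending on several indices would need a different argument.

## A Technical reminders

### A.1 Maxima on an interval

If $F$ is absolutely continuous on $[u_-,u_+]$ and $w$ belongs to this interval, then
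$$\max F\le F(w)+\int_w^{u_+}(F')_++\int_{u_-}^w(-F')_+.\tag{9}$$
Equality holds when $F$ is concave, because $F$ is then monotone on each side of a maximizer.

For a finite set $\mathcal T\subset\mathbb R^2$, let $[u_-,u_+]$ be the convex hull of its first coordinates. Let $H$ be the least concave function on this interval with $H(u)\ge h$ for all $(u,h)\in\mathcal T$. It is piecewise linear, and
$$G(z):=\max_{(u,h)\in\mathcal T}\{h+zu\}=\max_{u_-\le u\le u_+}\{H(u)+zu\}.$$

Adding a constant to every $h$ does not affect the inequality that defines domination. We call $\mathcal T$ *normalized* if its largest $h$ is $0$, attained at a point $(w,0)$. Then $H\le0=H(w)$. For centered $Z$, the equality case of (9) gives
$$EG(Z)=\int_w^{u_+}E(Z-|H'(u)|)_+\,du+\int_{u_-}^wE(-Z-|H'(u)|)_+\,du.\tag{10}$$
Since $G$ is convex and $G(0)=0$, we also have
$$0\le tEG(Z)\le EG(tZ)\qquad(t\ge1).\tag{11}$$
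It is therefore enough to verify Assumption 2 with $(1+\eta)^3S$ in place of $(1+\eta)S$. Indeed, one can apply that version to a smaller $\eta$, which only increases the coefficient of $D$.

### A.2 A restricted eigenvalue bound

**Lemma 1.** *Let Assumption 1 hold and fix $A,\tau>0$ and $\eta\in(0,1)$. There is $\delta>0$ such that, with probability tending to one, every $\Delta$ with $|\Delta|_1\le A\sqrt s|\Delta|_2$ satisfies*
$$\frac1n\sum_i\{(X_i^\top\Delta)^2\wedge\tau^2\}\ge(1-\eta)c_X(|\Delta|_2^2\wedge\delta^2).$$

**Proof.** The fourth moments of $X^\top a$ are bounded over unit vectors $a$. So we can choose $T$ such that $\varphi(x)=x^2\wedge T^2$ satisfies $E\varphi(X^\top a)\ge(1-\eta/2)c_X$ for all unit $a$.

Let $U=n^{-1}\sum_i\sigma_iX_i$ with independent Rademacher signs $\sigma_i$, and let $\mu=M\sqrt{2\log(d/s)/n}$. Integrating the sub-Gaussian tail gives $E(|U_j|-\mu)_+^2\le4M^2s/(nd)$. For unit $a$ with $|a|_1\le A\sqrt s$,
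$$|U^\top a|\le A\sqrt s\,\mu+\Big\{\sum_j(|U_j|-\mu)_+^2\Big\}^{1/2}.$$
Since $\varphi$ is $2T$-Lipschitz, symmetrization and contraction over these $a$ give
$$E\sup_a\Big|\frac1n\sum_i\varphi(X_i^\top a)-E\varphi(X^\top a)\Big|\le8T\big(A\sqrt s\,\mu+2M\sqrt{s/n}\big)\to0.$$
To finish, take $\delta=\tau/T$ and use $(X_i^\top\Delta)^2\wedge\tau^2\ge(|\Delta|_2^2\wedge\delta^2)\,\varphi(X_i^\top\Delta/|\Delta|_2)$. $\square$

## B Proofs of the results of Section 2

### B.1 Proof of Theorem 1

By continuity, separability and monotone convergence, we may take $\mathcal T$ finite. We use induction on $n$. The case $n=1$ is the definition. Put
$$V_z=\max_{\mathcal T}\Big\{h+zu_n+\sum_{i<n}\xi_i(u_i)\Big\},\qquad m(z)=E\max_{\mathcal T}\Big\{h+zu_n+\sum_{i<n}Z_iu_i\Big\}.$$
The induction hypothesis gives $\mathcal E_\alpha[V_z]\le m(z)$ for each $z$. Let $\nu$ be the law of $Z_n$, and let $V$ be the maximum on the left side of the theorem. The right side equals $\int m\,d\nu$.

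Suppose $\alpha>0$. Condition on $\xi_1,\dots,\xi_{n-1}$ and apply the domination of $\xi_n$, discarding terms equal to $-\infty$. This gives $Ee^{\alpha V}\le E\exp(\alpha\int V_z\,\nu(dz))$. By Jensen's inequality,
$$E\exp\Big(\alpha\int(V_z-m(z))\,\nu(dz)\Big)\le\int Ee^{\alpha(V_z-m(z))}\,\nu(dz)\le1.$$
Hence $\mathcal E_\alpha[V]\le\int m\,d\nu$. For $\alpha=0$, the same conditioning gives $EV\le\int EV_z\,\nu(dz)\le\int m\,d\nu$. $\square$

### B.2 Proof of Theorem 2

Put $\ell=\log(d/s)$, $\zeta=1\wedge(\alpha\eta v^2/4)$ and $k=\zeta s$. The number $k$ need not be an integer. Write $\mathbf X=(X_1,\dots,X_n)$ and $S_i=\psi(\epsilon_i)$.

*Step 1: the score.* There is $C=C(M)$ such that
$$\log Ee^{xX_{ij}}\le\frac{x^2}2\{1+C(|x|\wedge1)\}\qquad(x\in\mathbb R).$$
This follows from Taylor's formula for $|x|\le1$ and from sub-Gaussianity for $|x|>1$. Let $t=\lambda_*/v^2$, so that $t\to0$ and $nt\lambda_*=2\ell$. Define
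$$\Lambda=\frac{\ell}{nv^2}\sum_iS_i^2\{1+C(|tS_i|\wedge1)\},\qquad\mu=\frac{\Lambda+\ell}{nt}.$$
By the law of large numbers and dominated convergence, $\Lambda/\ell\to1$ in $L^1$. Hence $\mu/\lambda_*\to1$ in $L^1$.

Given the errors, the conditional expectation of $e^{\pm ntW_j}$ is at most $e^\Lambda$. Since $y_+\le e^{nty}/(nt)$, we obtain
$$E(|W_j|-\mu)_+\le\frac{2e^{-\ell}}{nt}=\frac{s\lambda_*}{d\ell}.$$
Also $E|W_j|\le v/\sqrt n=\lambda_*/\sqrt{2\ell}$. As $\ell\to\infty$, the variable
$$T=(\mu-\lambda_*)_++\frac1k\sum_{j=1}^d(|W_j|-\mu)_++\frac1k|W_J|_1$$
satisfies $ET=o(\lambda_*)$. So the event $\Omega_n=\{(1+\eta)E[T\mid\mathbf X]\le\eta\lambda_*/2\}$ has probability tending to one. For $r>0$, let $\mathcal C_r=\{a:|a|_1\le r,\ |a|_\infty\le r/k\}$. Then
$$W^\top a-\lambda_*|a_{J^c}|_1\le rT\qquad(a\in\mathcal C_r).\tag{12}$$

*Step 2: one translate of $\mathcal C_r$.* Condition on a design in $\Omega_n$, and put $\Xi(\Delta)=\widehat R(\theta_0)-\widehat R(\theta_0+\Delta)+Q(\Delta)$. For fixed $z\in\mathbb R^d$, let
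$$V(z)=\sup_{a\in\mathcal C_r}\{\Xi(z+a)-(1+\eta)\lambda_*|a_{J^c}|_1\}.$$
Apply Theorem 1 with $Z_i=(1+\eta)S_i$. The translation contributes nothing to the right side, because $E[W^\top z\mid\mathbf X]=0$. By (12), $\mathcal E_\alpha[nV(z)]\le n\eta\lambda_*r/2$. Markov's inequality gives
$$P(V(z)>\eta\lambda_*r\mid\mathbf X)\le\exp(-\alpha n\eta\lambda_*r/2).\tag{13}$$

*Step 3: covering.* Let $|\Delta|_1\le r$, and round each coordinate toward zero to a multiple of $r/k$. This writes $\Delta=z+a$ with $a\in\mathcal C_r$ and $|a_{J^c}|_1\le|\Delta_{J^c}|_1$. The vector $kz/r$ is an integer vector of $\ell_1$-norm at most $k$. So the number $N$ of possible $z$ satisfies
$$N\le\binom{2d+\lfloor k\rfloor}{\lfloor k\rfloor}\le(3ed/k)^k.$$
For large $n$ it follows that $\log N\le2k\ell\le x_n$, where $x_n=\alpha\eta ns\lambda_*^2/4\to\infty$.

Take $r=js\lambda_*$ for $j=1,2,\dots$. By (13) and a union bound, outside an event of conditional probability at most $\sum_{j\ge1}e^{x_n-2jx_n}\to0$, we have for all these $r$
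$$\Xi(\Delta)\le(1+\eta)\lambda_*|\Delta_{J^c}|_1+\eta\lambda_*r\qquad(|\Delta|_1\le r).$$
For a given $\Delta$, the smallest admissible $r$ is at most $|\Delta|_1+s\lambda_*$. $\square$

### B.3 An auxiliary result

**Lemma 2.** *Let Assumptions 1–3 hold and let $E[XX^\top]$ be the identity. Let $m_n\to\infty$ with $m_n/n\to0$, and let $\Delta_n$ be deterministic with $n|\Delta_n|_2^2=O(m_n)$. Then*
$$n\{\widehat R(\theta_0+\Delta_n)-\widehat R(\theta_0)\}=n\beta|\Delta_n|_2^2/2+o_P(m_n).$$

**Proof.** Call the left side $T_n$ and put $t_n=n\beta|\Delta_n|_2^2/2$. By Assumption 3, $K(u)\le(\beta/2+\omega(u))u^2$ for a bounded function $\omega\ge0$ that tends to $0$ at $0$. Since $E(X^\top\Delta_n)^4=O(|\Delta_n|_2^4)$, the Cauchy–Schwarz inequality gives
$$ET_n=nEK(X^\top\Delta_n)\le t_n+o(m_n).$$

Fix $\eta$. Theorem 1, applied conditionally to a single point, gives $Ee^{\alpha(nQ(\Delta_n)-T_n)}\le1$. Hence $E(nQ(\Delta_n)-T_n)_+\le1/\alpha$. The variable $nQ(\Delta_n)$ has mean $(1-\eta)t_n+O(m_n^2/n)$ and variance $O(m_n^2/n)$. Therefore $E(t_n-T_n)_+\le\eta t_n+o(m_n)$. Since $\eta$ is arbitrary,
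$$E|T_n-t_n|=E(T_n-t_n)+2E(t_n-T_n)_+=o(m_n).\qquad\square$$

### B.4 Proof of Theorem 3

Write $\lambda=\lambda_n$, $\widehat\Delta=\widehat\theta-\theta_0$ and $b=(1-1/c)/2$, and fix $\eta\le b/2$. Put
$$\Pi(\Delta)=|\theta_0+\Delta_J|_1-|\theta_0|_1,\qquad F(\Delta)=\widehat R(\theta_0+\Delta)-\widehat R(\theta_0)+\lambda\Pi(\Delta)+\lambda|\Delta_{J^c}|_1.$$
Then $\widehat\Delta$ minimizes $F$. Since $(1+2\eta)\lambda_*\le(1-b)\lambda$, Theorem 2 gives, with probability tending to one,
$$0\ge F(\widehat\Delta)\ge Q(\widehat\Delta)+b\lambda|\widehat\Delta_{J^c}|_1+\lambda\Pi(\widehat\Delta)-\eta\lambda|\widehat\Delta_J|_1-\eta s\lambda^2.\tag{14}$$

We use two lower bounds on $\Pi$. First, $\Pi(\Delta)\ge|\Delta_J|_1-2|\theta_0|_1$, so
$$Q(\widehat\Delta)\le2\lambda|\theta_0|_1+\eta s\lambda^2\to0.\tag{15}$$
Second, $\Pi(\Delta)\ge-|\Delta_J|_1$. With $x=|\widehat\Delta|_2/(\sqrt s\lambda)$, this gives
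$$Q(\widehat\Delta)+b\lambda|\widehat\Delta_{J^c}|_1\le(2x+\eta)s\lambda^2.\tag{16}$$

If $x\ge\eta$, then (16) implies $|\widehat\Delta|_1\le(1+3/b)\sqrt s|\widehat\Delta|_2$. Lemma 1 then applies, and (15) forces $|\widehat\Delta|_2<\delta$ for large $n$. So, whether or not $x\ge\eta$, with probability tending to one,
$$Q(\widehat\Delta)\ge(1-\eta)^2\frac{\beta c_X}2(x^2-\eta^2)s\lambda^2.\tag{17}$$
Together, (16) and (17) bound $x$ by a constant that depends only on $\beta c_X$. This is the $\ell_2$ rate. The $\ell_1$ rate follows from (16) and $|\widehat\Delta_J|_1\le xs\lambda$.

Now let the design be isotropic, so that we can take $c_X=1$. The function $F^*(\Delta)=\beta|\Delta|_2^2/2+\lambda\Pi(\Delta)$ is $\beta$-strongly convex. Its minimizer is $\Delta^*=\theta^*-\theta_0$, which is supported on $J$ and satisfies $|\Delta^*|_2^2\le s\lambda^2/\beta^2$. By (14) and (17), with probability tending to one,
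$$F(\widehat\Delta)\ge F^*(\widehat\Delta)-C\eta s\lambda^2,$$
where $C$ does not depend on $\eta$. Lemma 2 with $m_n=ns\lambda^2$ gives
$$F(\widehat\Delta)\le F(\Delta^*)=F^*(\Delta^*)+o_P(s\lambda^2).$$
By strong convexity, $\beta|\widehat\Delta-\Delta^*|_2^2/2\le(C\eta+o_P(1))s\lambda^2$. As $\eta$ is arbitrary, the result follows. $\square$

## C Proofs of the results of Section 3

### C.1 Proof of Proposition 1

We may assume that $0\in[u_-,u_+]$. Otherwise, add a point $(0,h_0)$ to $\mathcal T$ and let $h_0\to-\infty$, noting that $E[G(Z)\vee h_0]\to EG(Z)$. Apply (9) to $H+\xi$ at $w=0$, and then use (5):
$$\begin{aligned}E\max_{\mathcal T}\{h+\xi(u)\}&\le H(0)+\int_0^{u_+}E(H'+\xi')_++\int_{u_-}^0E(-H'-\xi')_+\\&\le H(0)+\int_0^{u_+}E(H'+Z)_++\int_{u_-}^0E(-H'-Z)_+.\end{aligned}$$
The function $u\mapsto H(u)+Zu$ is concave. By the equality case of (9), the last line is $EG(Z)$. $\square$

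### C.2 Proof of Proposition 2

Let $\mathcal T$ be normalized, and put $F_y(u)=e^{H(u)}p_u(y)$. For almost every $u$,
$$F_y'(u)=e^{H(u)}p_u(y)\{H'(u)+S_u(y)\}.$$
Here both sides are zero where $p_u(y)=0$, since such a point is a minimum of $F_y$. Apply (9) at $w$ and integrate over $y$. Using $e^H\le1$, then (6) and (10), we get
$$\int\max_uF_y(u)\le1+\int_w^{u_+}E_u(S_u-|H'|)_+\,du+\int_{u_-}^wE_u(-S_u-|H'|)_+\,du\le1+EG(Z).$$
The left side is at least $E\max_{\mathcal T}e^hp_u(Y)/p_0(Y)$, and the right side is at most $e^{EG(Z)}$. $\square$

## D Proofs of the results of Section 4

Throughout this section, $\pi(t)=E(S-t)_+$. This function is nonincreasing and $1$-Lipschitz.

### D.1 Proof of Proposition 3

**Part (i).** By symmetry it suffices to check (5) for $u>0$, where $\xi'(u)=\psi(\epsilon-u)$. Recall that $\psi$ is odd and nonnegative on $\mathbb R_+$. For $t\ge0$,
$$E(\psi(\epsilon-u)-t)_+=\int_0^\infty(\psi(x)-t)_+f(x+u)\,dx\le\pi(t).\tag{18}$$

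For negative thresholds, let $b>0$ and write $(y+b)_+=b+\chi_b(y)+(y-b)_+$, where $\chi_b$ is the projection on $[-b,b]$. Since $|x-u|\le x+u$ for $x>0$,
$$E\chi_b(\psi(\epsilon-u))=\int_0^\infty\chi_b(\psi(x))\{f(x+u)-f(x-u)\}\,dx\le0=E\chi_b(S).\tag{19}$$
Adding (18) at $t=b$ to (19) proves (5) at $t=-b$. Proposition 1 gives the domination. Theorem 1, with $u_i=X_i^\top(\theta-\theta_0)$ and $h=-n\,\mathrm{pen}(\theta)$, gives (3).

**Part (ii).** The function $g$ is odd, and it is nonnegative on $\mathbb R_+$ by (19) with $b$ large. The function $K(u)=\int_0^ug$ is bounded and is equivalent to $\beta u^2/2$ at $0$. This proves Assumption 3. The variable $S$ is bounded, symmetric and nondegenerate.

*Step 1: adding curvature.* Put
$$Z=(1+\eta)S,\qquad\pi_Z(t)=E(Z-t)_+,\qquad L=\sup\psi,\qquad L'=(1+\eta/2)L.$$
The function $\pi_Z-\pi$ is even and continuous. For $t\ge0$ we have $(Z-t)_+\ge(S-t)_+$, with strict inequality on $\{Z>t\}$. Moreover $P(Z>L')>0$, because $f>0$ and $\psi$ is continuous. So there is $\kappa\in(0,\eta L/2]$ such that $\pi_Z-\pi\ge\kappa$ on $[-L',L']$.

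Choose $\tau$ such that $\beta\tau\le\kappa$ and $g(u)\ge(1-\eta/2)\beta u$ on $[0,\tau]$. Put $\widetilde\xi=\xi+D$. Then $|D'|\le\kappa$, $|\widetilde\xi'|\le L'$ and, for almost every $u>0$,
$$E\widetilde\xi'(u)=D'(u)-g(u)\le-\frac{\eta\beta}2\,u\,1_{\{u<\tau\}}.\tag{20}$$
We check (5) for $\widetilde\xi$ and $u>0$ in three ranges of $t$.

- If $|t|\le L'$, part (i) gives $E(\widetilde\xi'(u)-t)_+\le\pi(t)+\kappa\le\pi_Z(t)$.
- If $t>L'$, the left side of (5) is zero.
- If $t<-L'$, it equals $E\widetilde\xi'(u)-t\le-t\le\pi_Z(t)$.

The case $u<0$ is symmetric. Hence $\widetilde\xi$ is $0$-dominated by $Z$.

*Step 2: passing to $\alpha>0$.* Let $\mathcal T$ be normalized, and put
$$V=\max_{\mathcal T}\{h+\widetilde\xi(u)\},\qquad\delta=EG(Z),\qquad q=-E\widetilde\xi(w).$$
Step 1 says that $EV\le\delta$. By (20), $q\ge\eta\beta(w^2\wedge\tau^2)/4$. As $\widetilde\xi$ is uniformly bounded and Lipschitz, $\widetilde\xi(w)^2$ is at most a constant times $q$. Since $\pi_Z\ge\kappa$ on $[0,L']$, (9) and (10) give
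$$0\le V-\widetilde\xi(w)\le\int_{u_-}^{u_+}(L'-|H'|)_+\le\frac{L'}\kappa\int_{u_-}^{u_+}\pi_Z(|H'|)=\frac{L'}\kappa\,\delta.$$
Also $|V|\le\sup|\widetilde\xi|$. Consequently there is $C\ge1$, independent of $\mathcal T$, such that
$$|V|\le C,\qquad EV\le C\delta-q,\qquad EV^2\le C(q+\delta).$$
Take $\alpha=\eta/C^2$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and average the two bounds on $EV$ with weights $1-\alpha C$ and $\alpha C$:
$$\mathcal E_\alpha[V]\le EV+\alpha EV^2\le(1-\alpha C)\delta+\alpha C(C\delta-q)+\alpha C(q+\delta)=(1+\eta)\delta.$$
By (11), $\widetilde\xi$ is $\alpha$-dominated by $(1+\eta)^2S$. Assumption 2 follows as explained in Section A.1.

**Part (iii).** There are $0<a<b$ with $f(a)<f(b)$. After replacing $a$ by a minimizer of $f$ on $[a,b]$, we have $\int_a^bf>(b-a)f(a)$. For large $k$, let $\rho_k$ be smooth, even and nondecreasing on $\mathbb R_+$, equal to $0$ on $[0,a-1/k]$ and to $1$ on $[a,\infty)$. Take $X_1=1$, $\mathrm{pen}=0$ and $\Theta=\theta_0+[0,b-a]$.

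The left side of (3) is at least $P(a\le\epsilon\le b-1/k)$, which tends to $\int_a^bf$. The right side is $(b-a)E\rho_k'(\epsilon)_+$, which tends to $(b-a)f(a)$. So (3) fails for large $k$. $\square$

### D.2 Proof of Proposition 4

**Part (i).** We have $ES=-\int f'=0$. Apply Proposition 2 with $p_u=f(\cdot-u)$ and $Z=S$, and then Theorem 1 and Jensen's inequality.

**Part (ii).** Put $Z=(1+\eta)S$, $\alpha=\eta/2$ and $r_u=f(\epsilon-u)/f(\epsilon)$.

*Step 1: room for a small drift.* Let $\kappa=\eta E|S|/6$, so that $\pi(0)=3\kappa/\eta$. We claim that
$$E(\pm S+\kappa-t)_+\le E(\pm Z-t)_+\qquad(t\ge0).\tag{21}$$
For the plus sign, this reads $\pi(t-\kappa)\le(1+\eta)\pi(t/(1+\eta))$. If $t\ge2\kappa/\eta$, it follows from $t-\kappa\ge t/(1+\eta)$. If $t<2\kappa/\eta$, then $\pi(t)\ge\pi(0)-t\ge\kappa/\eta$, and so $\pi(t-\kappa)\le\pi(t)+\kappa\le(1+\eta)\pi(t)$, which is enough. The same argument applies to $-S$.

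*Step 2: a truncated divergence.* Define $r_*\in(0,1)$ by $r_*^{\alpha-1}=1+\eta$. Let $\varphi(r)=r^\alpha$ for $r\ge r_*$, and extend $\varphi$ to $[0,r_*]$ by its tangent at $r_*$. Then $\varphi$ is concave and $\alpha(1+\eta)$-Lipschitz, and $\varphi(r)\ge r^\alpha$. The function
$$\gamma(r)=1+\alpha(r-1)-\varphi(r)$$
is nonnegative, vanishes only at $1$, and is equivalent to $\alpha(1-\alpha)(r-1)^2/2$ there. Put $\Gamma(w)=E\gamma(r_w)$. Since $Er_w\le1$, we have $E\varphi(r_w)\le1-\Gamma(w)$.

Almost surely, $(r_w-1)/w\to S$ as $w\to0$. By Fatou's lemma,
$$\liminf_{w\to0}\Gamma(w)/w^2\ge\alpha(1-\alpha)I/2>\alpha(1-\eta)I/2.$$
Fatou's lemma also shows that $\Gamma$ is lower semicontinuous and that $\liminf_{|w|\to\infty}\Gamma(w)\ge\gamma(0)>0$. Finally, $\Gamma(w)>0$ for $w\ne0$, because otherwise the density $f$ would be periodic. Thus $\Gamma$ is bounded away from zero outside every neighborhood of $0$. As $\Gamma$ does not depend on $\tau$, we can choose $\tau$ so small that
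$$\Gamma\ge\alpha D,\qquad|D'|\le\kappa,\qquad e^D\le1+\eta.$$

*Step 3: domination.* Let $\mathcal T$ be normalized, and put $\delta=EG(Z)$ and $V=\max_{\mathcal T}\{h+\xi(u)+D(u)\}$. Define
$$F_y(u)=e^{H(u)+D(u)-D(w)}f(y-u),\qquad q(y)=\max_uF_y(u)-f(y-w)\ge0.$$
The exponential factor in $F_y$ is at most $1+\eta$. Applying (9) at $w$ as in Section C.2, and then (21) and (10), we get
$$\int q\le(1+\eta)\Big\{\int_w^{u_+}E(S+\kappa-|H'|)_++\int_{u_-}^wE(-S+\kappa-|H'|)_+\Big\}\le(1+\eta)\delta.$$
Now $e^V\le e^{D(w)}\{r_w+q(\epsilon)/f(\epsilon)\}$. By the properties of $\varphi$ and Step 2,
$$\begin{aligned}Ee^{\alpha V}&\le e^{\alpha D(w)}\Big\{E\varphi(r_w)+\alpha(1+\eta)\int q\Big\}\\&\le e^{\alpha D(w)}\{1-\alpha D(w)+\alpha(1+\eta)^2\delta\}\le e^{\alpha(1+\eta)^2\delta}.\end{aligned}$$
By (11), $\xi+D$ is $\alpha$-dominated by $(1+\eta)^3S$, which suffices.

**Part (iii).** Suppose that $\psi$ is bounded. Then $|\log r_u|\le C|u|$, so $K(u)\le C|u|$. Since $f>0$, we have $Er_u=1$ and $K(u)=E[r_u-1-\log r_u]$. Dominated convergence gives $K(u)/u^2\to I/2$.

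Suppose that $\psi$ is Lipschitz. Then $K(u)=E[\rho(\epsilon-u)-\rho(\epsilon)+uS]$, and the integrand is at most $Cu^2$ in modulus. Dominated convergence gives $K(u)/u^2\to E\psi'(\epsilon)/2$. This limit equals $I/2$, because $0=\int(\psi f)'=E\psi'(\epsilon)-I$. $\square$

### D.3 Proof of Proposition 5

Fix $\gamma<\gamma_1<\gamma_2<1$ and an integer $N$ with $\gamma_1N/(N+1)>\gamma$. Put $\ell=\log(d/s)$ and $a=\sqrt{\gamma_1}\lambda_*/I$. Form $s$ disjoint blocks of $m=\lfloor d/s\rfloor$ indices. Draw $\theta_0$ by placing the value $a$ at one uniformly chosen index in each block, independently across blocks.

Fix a block and condition on the other blocks. Let $P_j$ be the law of the data when the chosen index is $j$, and let $P_0$ be the law when the block is zero. By Lemma 2, the log-likelihood ratio of $P_j$ to $P_0$ equals $(\gamma_1+o_P(1))\ell$ under $P_j$. This is uniform in $j$, since the lemma holds along every sequence.

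Let $\mathcal L$ consist of the $N$ indices of the block where $|\widetilde\theta_j|$ is largest. A change of measure gives
$$\frac1m\sum_jP_j(j\in\mathcal L)\le o(1)+\frac{e^{\gamma_2\ell}}m\sum_jP_0(j\in\mathcal L)=o(1)+\frac{Ne^{\gamma_2\ell}}m\to0.$$
If the chosen index $j$ is not in $\mathcal L$, the squared error in the block is at least
$$(a-|\widetilde\theta_j|)^2+N\widetilde\theta_j^2\ge a^2N/(N+1).$$
By Markov's inequality, this happens in a fraction $1-o_P(1)$ of the blocks. Since $a^2=2\gamma_1\ell/(nI)$, the result follows. $\square$

### D.4 Proof of Proposition 6

We use the following case $d=n^2$ of a theorem of Giannopoulos and Hartzoulaki (2002) on random $\pm1$ polytopes. There is an absolute constant $c_1>0$ such that, with probability tending to one,
$$\{(X_i^\top\theta)_{i\le n}:|\theta|_1\le1\}\supset c_1\{z\in\mathbb R^n:|z|_\infty\le1,\ |z|_2\le\sqrt{\log n}\}.\tag{22}$$
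Put $c_0=c_1/12$. Fix a smooth odd nondecreasing function $m_0$ that equals $0$ on $[-1,1]$ and $1/2$ on $[2,\infty)$. Let $m=m_0+\gamma\tanh$, with $\gamma=10^{-2}\wedge\{c_0/(4A)\}$.

*The score is small.* We have $X_i^\top\theta_0=\pm1$ and $m'(\pm1)=\gamma\tanh'(1)\le\gamma$. The coordinates of $n^{-1}\sum_i\epsilon_iX_i$ are $\mathcal N(0,1/n)$. So $|\nabla\widehat R(\theta_0)|_\infty\le4\gamma\sqrt{\log(d)/n}\le\lambda_n/A$ with probability tending to one.

*A distant point fits better.* On the event (22), there is $\theta$ with $X_i^\top\theta=2\operatorname{sign}(\epsilon_i)$ for all $i$ and $|\theta|_1\le2c_1^{-1}\sqrt{n/\log n}$. Hence $\lambda_n|\theta|_1\le1/4$. Its residuals differ from $\epsilon_i-\operatorname{sign}(\epsilon_i)/2$ by at most $2\gamma$, and
$$E(|\epsilon|-1/2)^2=5/4-\sqrt{2/\pi}<0.46.$$
So, with probability tending to one, $\widehat R(\theta)\le1/2$ and therefore $\widehat R(\widehat\theta)\le3/4$. Since $\widehat R(\theta_0)\to1$ in probability,
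$$P\{\widehat R(\theta_0)-\widehat R(\widehat\theta)\ge1/5\}\to1.\tag{23}$$

*No nearby point does so.* Put $L=1+\sup m_0'$, $c_2=c_0/(40L)$ and $r=c_2/\lambda_n$. Given the design, apply Proposition 2 to the densities of $\mathcal N(m(X_i^\top\theta_0+u),1)$, with $Z_i=L\epsilon_i$. Theorem 1 gives
$$\mathcal E_1\Big[\frac n2\sup_{|\theta-\theta_0|_1\le r}\{\widehat R(\theta_0)-\widehat R(\theta)\}\Big]\le Lr\sqrt{2n\log(2d)}\le\frac n{20}.$$
The supremum therefore reaches $1/5$ with probability at most $e^{-n/20}$. By (23), $|\widehat\theta-\theta_0|_1>r$ with probability tending to one. $\square$
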